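# Shortest Disjoint Non-zero A-paths with One Negative Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamaguchi (2015) showed that, for nonnegative edge lengths, finding $k$ vertex-disjoint non-zero $A$-paths of minimum total length in a group-labeled graph reduces to weighted linear matroid parity, for a class of groups that includes the cyclic and dihedral ones. We ask how far nonnegativity can be relaxed when $k$ is part of the input. If the group has an element whose square is not the identity, then one negative edge makes the problem NP-hard, even in subcubic graphs whose other edges all have length 1. For the remaining finitely generated groups, namely $\mathbb{Z}_2^r$, a Monte Carlo algorithm handles integer lengths with $q$ negative edges in $2^q$ times pseudo-polynomial time. This covers Mader's $\mathcal{S}$-paths and odd $A$-paths. Our construction also shows that the minimum-length version of Menger's problem becomes NP-hard once a single source–sink pair is forbidden.

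## 1 Introduction

### 1.1 Non-zero A-paths and Negative Lengths

For a group $\Gamma$, a *$\Gamma$-labeled graph* consists of a directed graph $G=(V,E)$ and a map $\psi\colon E\to\Gamma$. Paths and cycles are simple and, unless called directed, may use edges in either direction. Two parallel edges form a cycle. If a path or cycle traverses $e_1,\dots,e_l$ in this order, its *label* is $\psi(e_l)^{\varepsilon_l}\cdots\psi(e_1)^{\varepsilon_1}$, where $\varepsilon_i=1$ for a forward edge and $\varepsilon_i=-1$ for a backward edge. The label of a cycle is determined up to conjugation and inversion, so its order is well defined.

Given a set $A\subseteq V$ of *terminals*, an *$A$-path* joins two distinct terminals and has no inner vertex in $A$. It is *non-zero* if its label differs from the identity $1_\Gamma$. Packings of such paths were first studied by Chudnovsky et al. [4]. We consider the weighted problem of Yamaguchi [22], allowing lengths of either sign.

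**Problem 1** (Shortest Disjoint Non-zero $A$-paths).

**Input** A $\Gamma$-labeled graph $G=(V,E)$, terminals $A\subseteq V$, lengths $\ell\in\mathbb{Z}^E$, and an integer $k\ge1$.

**Find** $k$ vertex-disjoint non-zero $A$-paths of minimum total length, if such paths exist.

Call a homomorphism $\rho\colon\Gamma\to\mathrm{PGL}(2,\mathbb{F})$ *admissible* if the lower-left entry of $\rho(\gamma)$ is non-zero for every $\gamma\ne1_\Gamma$. For $\ell\ge0$, Yamaguchi [22] reduced Problem 1 to weighted matroid matching. When $\Gamma$ has an admissible homomorphism, he reduced it to weighted linear matroid parity, to which the polynomial-time algorithm of Iwata and Kobayashi [9] applies. Both reductions return the paths together with further edges, and nonnegativity is what allows those edges to be discarded. For $\ell\geq 0$ and $k=1$, Iwata and Yamaguchi [10] solved the problem over every group.

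With unrestricted lengths, Problem 1 over any non-trivial group contains the longest path problem. Lengths are *conservative* if no cycle has negative length. Schlotter and Sebő [18] proved that finding a shortest odd path is NP-hard even for conservative lengths. Their reduction uses an unbounded number of negative edges.

For few negative edges, the results known to us are all positive. Under conservative lengths, Jüttner et al. [11] showed that the shortest odd path problem is fixed-parameter tractable in the number of negative edges. Schlotter [17] found two shortest openly disjoint $s$–$t$ paths in polynomial time when the lengths are conservative and the negative edges form a bounded number of trees.

A very negative edge amounts to an edge that must be used. Björklund, Husfeldt, and Taslaman [3] found a shortest cycle through $q$ prescribed vertices or edges in randomized time $2^q|V|^{O(1)}$; see also Wahlström [20]. Eiben, Koana, and Wahlström [5] extended such algorithms to any number of disjoint paths between two vertex sets. One might therefore expect a few negative edges to be harmless in Problem 1 as well.

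### 1.2 Linkages with Pair Costs

Let $s_1,\dots,s_k,t_1,\dots,t_k$ be distinct vertices of an undirected graph. A *linkage* is a family of $k$ vertex-disjoint paths that join $s_i$ to $t_{\pi(i)}$ for some permutation $\pi$, called its *pattern*. For a $k\times k$ matrix $\mu$ over $\mathbb{Z}_{\ge0}\cup\{\infty\}$, put $\mu(\pi):=\sum_i\mu(i,\pi(i))$.

**Problem 2** (Shortest Linkage with Pair Costs).

**Input** An undirected graph with nonnegative integer edge lengths, vertices $s_1,\dots,s_k,t_1,\dots,t_k$, and a matrix $\mu$.

**Find** A linkage that minimizes its total length plus $\mu(\pi)$, where $\pi$ is its pattern.

We call $\mu$ *trivial* if $\mu(\pi)$ does not depend on $\pi$. Problem 2 is then a minimum-cost flow problem.

Hirai and Pap [8] classified the tractable weights on terminal pairs for edge-disjoint paths in terms of tree metrics. In their model a terminal can be the end of many paths, whereas an entry of $\mu$ here concerns at most one path. Marx and Wollan [14] classified the hereditary classes of demand graphs for which the problem without lengths is fixed-parameter tractable in $k$. Complete bipartite graphs minus a matching lie on their tractable side.

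### 1.3 Results

Our main result shows that, unless $\mathrm{P}=\mathrm{NP}$, the polynomial solvability obtained in [22] does not survive a single negative edge, already for $\Gamma=\mathbb{Z}_3$.

**Theorem 1.** *Let $\Gamma$ be a group with an element $\alpha$ such that $\alpha^2\neq1_\Gamma$. Then Problem 1 in $\Gamma$-labeled graphs is NP-hard, even under all of the following restrictions:*

- *the maximum degree is 3, every terminal has degree 1, and every label is $1_\Gamma$ or $\alpha$;*
- *one edge has a negative length, at least $-|E|$, and all other edges have length 1;*
- *every negative cycle has label $\alpha$ or $\alpha^{-1}$.*

*When all lengths are 1, it is also NP-hard to find a shortest solution among those through one prescribed edge, or through one prescribed vertex.*

The condition on $\alpha$ has an algorithmic counterpart. Let $q$ be the number of negative edges, and let $W:=\max\{1,\max_e|\ell_e|\}$.

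**Theorem 2.** *Let $\mathbb{F}$ be a finite field and $\rho\colon\Gamma\to\mathrm{PGL}(2,\mathbb{F})$ an admissible homomorphism, with a matrix representing $\rho(\psi(e))$ given for each edge $e$. Suppose that the label of every negative cycle has order exactly 2, or order at most 2 if $\mathbb{F}$ has characteristic 2. Then a Monte Carlo algorithm solves Problem 1 with probability at least $2/3$ in time $2^q\cdot\mathrm{poly}(|V|,|E|,W,\log|\mathbb{F}|)$.*

The two theorems give the following dichotomy (see Section 3.1).

**Corollary 3.** *Fix a finitely generated group $\Gamma$, and let the lengths be written in unary. If $\Gamma\cong\mathbb{Z}_2^r$ for some $r\geq 0$, then Problem 1 has a Monte Carlo algorithm whose running time is $2^q$ times a polynomial. Otherwise, it is NP-hard already for $q=1$.*

The construction behind Theorem 1 also shows that non-trivial pair costs make the minimum-cost flow case hard.

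**Theorem 4.** *Let $k_0\ge3$. For each $k\ge k_0$, let $\mu_k$ be a non-trivial $k\times k$ matrix, computable in time polynomial in $k$. Then Problem 2 restricted to these matrices is NP-hard, even in graphs of maximum degree 3 whose edges all have the same length. This length can be 1 if all entries are $0$ or $\infty$.*

In particular, it is NP-hard to find a linkage with the fewest edges subject only to the condition that $s_1$ is not joined to $t_1$.

Section 3 treats concrete groups and classifies the hereditary classes of bipartite demand graphs. We do not know whether Theorem 2 can be derandomized or made polynomial in $\log W$. We also leave open the complexity of deciding whether any solution, regardless of length, uses a prescribed edge.

## 2 Proofs

### 2.1 Construction of Auxiliary Graph

Both lower bounds start from Positive 1-in-3 SAT, which is NP-complete ([16]; see [7, Problem LO4]). An instance has $m\ge1$ clauses, each a set of three variables, and we assume that every variable occurs in some clause. The question is whether there is a *good* assignment, that is, one with exactly one true variable in each clause. Let $\sigma$ denote the 3-cycle $1\mapsto2\mapsto3\mapsto1$.

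**Lemma 5.** *From such an instance one can construct in polynomial time an undirected graph $G_0$ of maximum degree 3, pairwise non-adjacent vertices $s_1,\dots,s_k,t_1,\dots,t_k$ of degree 1 with $3\le k\le26m+3$, and an integer $L$, such that the following hold.*

(a) *Every linkage has at least $L$ edges, and those with exactly $L$ edges have pattern $\mathrm{id}$ or $\sigma$.*

(b) *Some linkage has $L$ edges and pattern $\mathrm{id}$.*

(c) *Some linkage has $L$ edges and pattern $\sigma$ if and only if there is a good assignment.*

We express the instance as a product of transpositions, realize this product by spanning path systems of an acyclic digraph, and then choose lengths that single out these systems. The first step is in the style of Barrington's permutation programs [1] and Bennett's uncomputation [2]. The second uses forced arcs and alternating cycles, as in Plesník's reduction for Hamiltonicity [15]. The third forces directions by a potential, a device familiar from disjoint shortest paths (cf. [6]).

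**A product of transpositions.** Take $2m+3$ *tracks*
$$w_0,\dots,w_m,\quad f_1,\dots,f_m,\quad g,\quad h.$$
A *gate* $(u\ v;x)$ swaps the tracks $u$ and $v$ if the variable $x$ is true, and does nothing otherwise. A *constant gate* $(u\ v)$ always swaps them. A sequence of gates is applied from left to right, so that each assignment turns it into a permutation of the tracks.

Let $U_j$ consist of the two gates $(w_{j-1}\ w_j;x),(w_{j-1}\ f_j;x)$ for each of the three variables $x$ of the $j$th clause in turn. Let $U:=U_1\cdots U_m$, and let $\overline U$ be $U$ in reverse order. Define
$$Q:=U\,(w_m\ g)\,\overline U\,(w_0\ h),\qquad \Pi:=QQ.$$
The sequence $\Pi$ has $24m$ non-constant gates. Every track occurs in some gate, and every variable controls at least two gates.

**Claim 6.** *Under a good assignment, $\Pi$ acts as the 3-cycle $w_0\mapsto h\mapsto g\mapsto w_0$. Under any other assignment, it acts as the identity.*

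*Proof.* When $x$ is true, its two gates in $U_j$ act as the 3-cycle $w_{j-1}\mapsto w_j\mapsto f_j\mapsto w_{j-1}$. Hence $U_j$ sends $w_{j-1}$ to $w_j$ exactly when one of its three variables is true and the other two are false. Otherwise it sends $w_{j-1}$ to $w_{j-1}$ or $f_j$, and $U_{j+1},\dots,U_m$ move neither of these. Thus $U$ sends $w_0$ to $w_m$ if and only if the assignment is good.

Let $u$ be the track that $U$ sends to $w_m$. Since $U$ fixes $g$ and $h$, we have $u\notin\{g,h\}$, and $U(w_m\ g)\overline U$ acts as the transposition $(u\ g)$. If $u\ne w_0$, then $Q$ is a product of two disjoint transpositions, and its square is the identity. If $u=w_0$, then $Q$ acts as $w_0\mapsto g\mapsto h\mapsto w_0$, and its square is as claimed. $\square$

**An acyclic digraph.** Create a source and a sink for each track. For each gate of $\Pi$, create an *entry* $a$ and an *exit* $b$ on one of its tracks, and an entry $\bar a$ and an exit $\bar b$ on the other. Along each track, add arcs called *wires*: from the source to the first entry, from each exit to the next entry, and from the last exit to the sink. Every gate gets the two *crossing routes* $a\to\bar b$ and $\bar a\to b$. Every non-constant gate also gets the two *straight routes* $a\to b$ and $\bar a\to\bar b$.

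We now couple the gates controlled by the same variable $x$. Number them $1,\dots,n$, and write $a_i,\bar a_i,b_i,\bar b_i$ for the vertices of the $i$th one. For each $i=1,\dots,n-1$:

- subdivide the crossing route $a_i\to\bar b_i$ by a new vertex $c_i$;
- subdivide the straight route $a_{i+1}\to b_{i+1}$ by a new vertex $d_{i+1}$;
- add a new source $y_i$, a new sink $z_i$, and the two routes $y_i\to c_i\to z_i$ and $y_i\to d_{i+1}\to z_i$.

Do this for every variable. The result is acyclic: list all sources, then the gates in the order of $\Pi$, and then all sinks, where each gate lists its entries, subdividing vertices, and exits in this order. All in-degrees and out-degrees are at most 2.

Finally, replace every vertex $v$ by an arc $v^-\to v^+$, so that the arcs formerly entering $v$ enter $v^-$ and those formerly leaving $v$ leave $v^+$. Call the resulting acyclic digraph $D$. Its maximum degree is 3, and its sources and sinks are pairwise non-adjacent and have degree 1.

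Name the sources $s_1,\dots,s_k$ and the sinks $t_1,\dots,t_k$ so that a source and a sink with the same index come from the same track or from the same pair $y_i,z_i$. Give the indices $1,2,3$ to the tracks $w_0,h,g$, respectively. Then $3\le k\le(2m+3)+24m$.

A *cover* is an arc set of $D$ with exactly one arc leaving each non-sink and exactly one arc entering each non-source. As $D$ is acyclic, the covers are exactly the families of $k$ disjoint directed source–sink paths that together contain every vertex.

**Claim 7.** *The covers correspond bijectively to the assignments. A cover has pattern $\sigma$ if its assignment is good, and pattern $\mathrm{id}$ otherwise.*

*Proof.* Each arc $v^-\to v^+$, each wire, and each route of a constant gate is the only arc leaving its tail and the only arc entering its head. All these arcs lie in every cover.

Every other arc belongs to a variable. With directions ignored, the arcs belonging to $x$ are the two edges $a_n^+\bar b_n^-$ and $b_1^-a_1^+$, together with the edges of the paths
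$$
\begin{aligned}
&a_i^+,\ c_i^-,\ y_i^+,\ d_{i+1}^-,\ a_{i+1}^+ &&(1\le i<n),\\
&b_{i+1}^-,\ d_{i+1}^+,\ z_i^-,\ c_i^+,\ \bar b_i^- &&(1\le i<n),\\
&\bar b_i^-,\ \bar a_i^+,\ b_i^- &&(1\le i\le n).
\end{aligned}
$$
The paths in the first line concatenate to a path from $a_1^+$ to $a_n^+$. Those in the other two lines concatenate to a disjoint path from $\bar b_n^-$ to $b_1^-$. So the arcs belonging to $x$ form a single even cycle $C_x$.

This cycle contains all arcs leaving its vertices of the form $v^+$, and all arcs entering its vertices of the form $v^-$. Hence a cover is determined by an independent choice of one of the two perfect matchings of each $C_x$. These two matchings are:

- the straight routes of all gates of $x$, with all routes $y_i\to c_i\to z_i$;
- the crossing routes of all gates of $x$, with all routes $y_i\to d_{i+1}\to z_i$.

Read the first as "$x$ is false" and the second as "$x$ is true". In either case each $y_i$ is joined to $z_i$, and the paths starting on the tracks are permuted as $\Pi$ prescribes. The claim now follows from Claim 6. $\square$

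**Lengths.** Let $N:=|V(D)|$, and take a bijection $\tau\colon V(D)\to\{1,\dots,N\}$ that increases along every arc. Obtain $G_0$ by replacing each arc $u\to v$ with an undirected path of $2(\tau(v)-\tau(u))-1$ edges. Put
$$L:=2\sum_{i=1}^k\bigl(\tau(t_i)-\tau(s_i)\bigr)-(N-k).$$
The linkages of $G_0$ correspond to those of the underlying undirected graph of $D$.

**Claim 8.** *Every linkage of $G_0$ has at least $L$ edges, with equality if and only if it corresponds to a cover.*

*Proof.* Traverse the corresponding paths in $D$ from the sources to the sinks. A step from $u$ to $v$ accounts for
$$2|\tau(v)-\tau(u)|-1\ \ge\ 2(\tau(v)-\tau(u))-1$$
edges of $G_0$, with equality exactly when the step follows the direction of its arc. Summed over all steps, the right-hand side equals $2\sum_i(\tau(t_i)-\tau(s_i))$ minus the number of steps. There are at most $N-k$ steps, with equality exactly when every vertex of $D$ is visited. $\square$

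Claims 7 and 8 give (a) and (c). The all-false assignment is not good, which gives (b). This proves Lemma 5.

### 2.2 Proof of Theorem 1

Take $G_0$, $k$, and $L$ from Lemma 5. Put $S:=\{s_2,\dots,s_k\}$, $T:=\{t_2,\dots,t_k\}$, and $A:=S\cup T$. Direct the edge at each $t\in T$ towards $t$ and label it $\alpha$. Direct the other edges arbitrarily and label them $1_\Gamma$. Finally, add an edge $e^*$ from $t_1$ to $s_1$ with label $\alpha$. Call the resulting graph $G$. We ask for $k-1$ paths, so every solution uses all the terminals.

**Claim 9.** *Deleting $e^*$ gives a bijection from the solutions that contain $e^*$ to the linkages of $G_0$ whose pattern $\pi$ satisfies $\pi(1)\ne1$.*

*Proof.* An $A$-path avoiding $e^*$ has label $\alpha^{\pm1}$ if it joins $S$ and $T$, and label $1_\Gamma$ otherwise. In a solution containing $e^*$, the $k-2$ paths that avoid $e^*$ therefore join $S$ and $T$. As $|S|=|T|=k-1$, the path $P$ containing $e^*$ also joins $S$ and $T$.

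Read $P$ from $S$ to $T$. Its label is $\alpha^2$ if it traverses $e^*$ forwards, and $\alpha\alpha^{-1}=1_\Gamma$ if it traverses $e^*$ backwards. Since $P$ is non-zero, it runs from $S$ to $t_1$, along $e^*$, and then from $s_1$ to $T$. Deleting $e^*$ leaves a linkage with $\pi(1)\ne1$.

Conversely, in a linkage with $\pi(1)\ne1$, the edge $e^*$ joins two different paths into one $A$-path of label $\alpha^2\ne1_\Gamma$. Each of the other $k-2$ paths has label $\alpha$. $\square$

Give $e^*$ length $-L$ and every other edge length 1. A solution avoiding $e^*$ has positive length. By Claim 9, a solution of length at most 0 exists if and only if some linkage with $\pi(1)\ne1$ has at most $L$ edges. By Lemma 5, this happens if and only if there is a good assignment.

It remains to check the restrictions. The degree bounds hold because $s_1$ and $t_1$ have degree 2 in $G$. Lemma 5(b) gives $1\le L\le|E|$. A negative cycle contains $e^*$ and avoids the terminals, which have degree 1, so its label is $\alpha^{\pm1}$.

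If $e^*$ has length 1 instead, a solution through $e^*$ of length at most $L+1$ exists if and only if there is a good assignment. Moreover, $s_1$ is a non-terminal of degree 2, so a solution contains $e^*$ exactly when it contains $s_1$. This proves the last assertion of the theorem. $\square$

### 2.3 Proof of Theorem 2

The proof combines the representation of [22] with known algebraic tools. Random evaluation of skew-symmetric matrices goes back to Lovász [13]. Cancelling cycles in characteristic 2 and sieving over $2^q$ evaluations follow [3, 5, 20], and Wahlström [21] gave a skew-symmetric representation of Mader's paths. Cycles weighted by traces of $2\times2$ matrices appear in Kenyon [12].

Delete all loops. We may assume that $|A|\ge2k$ and that some edge has a label $\gamma\neq1_\Gamma$, since otherwise there is no solution. As in [22], add $|A|-2k$ new terminals, and join each of them to every old terminal by an edge of length 0 and label $\gamma$. Let $G'=(V',E')$ be the new graph, $A'$ its terminal set, and $n:=|V'|$.

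A *perfect packing* is a family of vertex-disjoint non-zero $A'$-paths covering $A'$. Each perfect packing consists of $|A|-2k$ new edges and a solution in $G$, and each solution in $G$ extends to a perfect packing. So it suffices to find a shortest perfect packing. Every cycle of $G'$ that avoids $A'$ is a cycle of $G$.

We may assume that $|\mathbb{F}|\ge3n(|E'|+1)+2nW+2$. Otherwise we pass to an extension field of polynomial size, which can be found by exhaustive search. Let $R_e\in\mathrm{GL}(2,\mathbb{F})$ represent $\rho(\psi(e))$.

**A Pfaffian.** Take an indeterminate $x_e$ for each $e\in E'$. We work in the exterior algebra over $\mathbb{F}[x_e:e\in E']$ with two generators $\xi_{v,1},\xi_{v,2}$ for each $v\notin A'$ and one generator $\xi_{v,1}$ for each $v\in A'$. The number of generators is even, because $|A'|=2(|A|-k)$. Set $\xi_{v,2}:=0$ for $v\in A'$, and write $\xi_v:=(\xi_{v,1},\xi_{v,2})^\top$ for every $v$.

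For columns $\eta,\theta$ of two 1-forms, define $[\eta,\theta]:=\eta_1\wedge\theta_2-\eta_2\wedge\theta_1$. Put
$$\omega_v:=\xi_{v,1}\wedge\xi_{v,2}\quad(v\in V'),\qquad \omega_e:=[\xi_v,R_e\xi_u]\quad(e=uv\in E').$$
For every $R\in\mathrm{GL}(2,\mathbb{F})$ we have
$$[\eta,\theta]=[\theta,\eta],\qquad [R\eta,R\theta]=(\det R)[\eta,\theta],\tag{1}$$
$$[\eta,R\xi_v]\wedge[\xi_v,\theta]=-\,\omega_v\wedge[\eta,R\theta].\tag{2}$$
Direct expansion gives (1), and gives (2) when $R$ is the identity. The general case of (2) follows by writing $[\eta,R\xi_v]=(\det R)[R^{-1}\eta,\xi_v]$.

By (1), $\omega_e=(\det R_e)[\xi_u,R_e^{-1}\xi_v]$ for $e=uv$. Thus reversing an edge and inverting its matrix changes $\omega_e$ only by a non-zero scalar. Let $P$ be a path from $u$ to $v$, or a cycle starting and ending at $u=v$. Applying (2) at each inner vertex gives
$$\bigwedge_{e\in E(P)}\omega_e=c_P\Bigl(\bigwedge_{w\in V(P)\setminus\{u,v\}}\omega_w\Bigr)\wedge[\xi_v,R_P\xi_u],\tag{3}$$
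where $c_P\in\mathbb{F}\setminus\{0\}$ and $R_P$ represents the image of the label of $P$ under $\rho$. The last factor satisfies
$$[\xi_v,R_P\xi_u]=\begin{cases}(R_P)_{21}\;\xi_{v,1}\wedge\xi_{u,1}&(u,v\in A'),\\ (\operatorname{tr}R_P)\;\omega_u&(u=v\notin A').\end{cases}\tag{4}$$

Number the generators as $\chi_1,\dots,\chi_d$. Let $M(x)$ be the skew-symmetric matrix with zero diagonal defined by
$$\sum_{v\in V'}\omega_v+\sum_{e\in E'}x_e\omega_e=\sum_{i<j}M_{ij}\,\chi_i\wedge\chi_j.$$

**Claim 10.** *Every monomial of $\operatorname{Pf}M$ has the form $\prod_{e\in X}x_e\prod_{e\in Y}x_e^2$, where $X\cap Y=\emptyset$, $|X|+2|Y|\le n$, and $X$ is the vertex-disjoint union of a perfect packing and cycles of nonnegative length. Conversely, if $X$ is the edge set of a perfect packing, then $\prod_{e\in X}x_e$ is a monomial of $\operatorname{Pf}M$.*

*Proof.* By its expansion over perfect matchings, $\operatorname{Pf}M$ is the coefficient of $\chi_1\wedge\dots\wedge\chi_d$ in $\bigwedge_{i<j}(1+M_{ij}\chi_i\wedge\chi_j)$. Forms of even degree commute, and $(\chi_i\wedge\chi_j)^2=0$. We can therefore split each factor according to the terms of $M_{ij}$ and regroup the product as
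$$\bigwedge_{v\in V'}(1+\omega_v)\ \wedge\bigwedge_{e=uv\in E'}\bigl(1+x_e\omega_e+\kappa_ex_e^2\,\omega_u\wedge\omega_v\bigr)$$
with scalars $\kappa_e\in\mathbb{F}$. Here we use that each term of $\omega_e$ has exactly one generator at each end of $e$.

Suppose that the monomial given by $X$ and $Y$ has a non-zero coefficient. Counting the generators at $v$ shows that $\deg_X(v)+2\deg_Y(v)$ is 1 for $v\in A'$, and is 0 or 2 for $v\notin A'$. Hence $|X|+2|Y|\le n$, and the components of $X$ are $A'$-paths covering $A'$ and cycles avoiding $A'$.

The form (3) must be non-zero for each component. By (4), each path is non-zero and each cycle $C$ has $\operatorname{tr}R_C\ne0$. We show that a negative cycle $C$ avoiding $A'$ has $\operatorname{tr}R_C=0$.

- If its label has order 2, then $R_C^2$ is a scalar matrix and $R_C$ is not, since an admissible homomorphism is injective. The identity $R_C^2=(\operatorname{tr}R_C)R_C-(\det R_C)I$ forces $\operatorname{tr}R_C=0$.
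- If its label is $1_\Gamma$, then $\mathbb{F}$ has characteristic 2 by hypothesis. The matrix $R_C$ is scalar, so its trace is 0.

Thus $X$ contains no negative cycle.

Conversely, let $X$ be the edge set of a perfect packing. By (3), (4), and admissibility, $\bigwedge_{e\in X}\omega_e$ is a non-zero multiple of the product of all generators at the vertices covered by $X$. The factors $1+\omega_v$ supply the other generators in exactly one way, so the coefficient is non-zero. $\square$

**Removing doubled negative edges.** Choose $\zeta\in\mathbb{F}\setminus\{0,1,-1\}$, and let $E^-$ be the set of negative edges. For $Z\subseteq E^-$, let $x^{(Z)}$ be obtained from $x$ by multiplying $x_e$ by $\zeta$ for each $e\in Z$. Define
$$\Phi(x):=\sum_{Z\subseteq E^-}(-\zeta^2)^{q-|Z|}\operatorname{Pf}M(x^{(Z)}).$$
The *length* of a monomial $\prod_ex_e^{j_e}$ is $\sum_ej_e\ell_e$.

**Claim 11.** *We have $\Phi\ne0$ if and only if a perfect packing exists. In that case, the minimum length of a monomial of $\Phi$ equals the minimum length of a perfect packing.*

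*Proof.* Passing from $\operatorname{Pf}M$ to $\Phi$ multiplies the coefficient of $\prod_ex_e^{j_e}$ by $\prod_{e\in E^-}(\zeta^{j_e}-\zeta^2)$. As $j_e\in\{0,1,2\}$, this factor vanishes exactly when $j_e=2$ for some negative edge. So the monomials of $\Phi$ are those monomials of $\operatorname{Pf}M$ for which $Y\cap E^-=\emptyset$.

By Claim 10, each of them is at least as long as the perfect packing contained in $X$. Each perfect packing also gives such a monomial of its own length. $\square$

**The algorithm.** Choose $\beta_e\in\mathbb{F}$ independently and uniformly at random, and substitute $x_e=\beta_ez^{\ell_e}$ in $\Phi$. The result is a Laurent polynomial in $z$ with exponents between $-nW$ and $nW$. We interpolate it from its values at $2nW+1$ non-zero points. Each value requires $2^q$ Pfaffians of order at most $2n$, and each Pfaffian takes $O(n^3)$ field operations by elimination.

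Report the least exponent that occurs, or infeasibility if the Laurent polynomial is zero. By Claim 11, the report can be wrong only if the coefficient at the optimal exponent vanishes. That coefficient is a non-zero polynomial of degree at most $n$ in the $\beta_e$. By the Schwartz–Zippel lemma [19], it vanishes with probability at most $n/|\mathbb{F}|$.

To find the paths, scan the edges of $G'$ and delete each edge whose removal leaves the optimum unchanged, using fresh random values for every test. Claims 10 and 11 remain valid after edges are deleted. All $|E'|+1$ computations are correct with probability at least $2/3$. In that event, the final graph contains an optimal perfect packing. It has no other edge, because such an edge would have been deleted when scanned. $\square$

### 2.4 Proof of Theorem 4

**Claim 12.** *Given a non-trivial $k\times k$ matrix $\mu$ with $k\ge3$, one can find in polynomial time permutations $\pi_0,\pi_1$ such that $\mu(\pi_1)<\mu(\pi_0)$ and $\pi_0^{-1}\circ\pi_1$ is a 3-cycle.*

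*Proof.* Suppose first that $\mu$ has an infinite entry. By non-triviality some permutation $\pi_1$ has finite cost, and we find one by bipartite matching. Write an infinite entry as $\mu(i,\pi_1(j))$. Then $i\ne j$. For any third index $l$, the permutation $\pi_0:=\pi_1\circ(i\ j\ l)$ uses this entry and has infinite cost.

Now suppose that all entries are finite. Since transpositions generate the symmetric group, there are $i\ne j$ and $i'\ne j'$ with
$$\mu(i,i')+\mu(j,j')\ne\mu(i,j')+\mu(j,i').$$
Take a permutation $\pi$ with $\pi(i)=i'$ and $\pi(j)=j'$, and a third index $l$. Consider the six permutations $\pi\circ\varphi$, where $\varphi$ permutes $\{i,j,l\}$. Their costs are not all equal.

The three with $\varphi$ even together use the same multiset of entries as the three with $\varphi$ odd, so the two triples have the same total cost. Hence the cost is not constant on one of the triples. Any two members of a triple differ by a 3-cycle. $\square$

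Given an instance of Positive 1-in-3 SAT, take $G_0$ from Lemma 5. Add isolated edges $s_it_i$ until there are $k=\max\{26m+3,k_0\}$ pairs, and increase $L$ by the number of added edges. Properties (a)–(c) are preserved.

Apply Claim 12 to $\mu:=\mu_k$. We are free to choose which source receives each row of $\mu$ and which sink receives each column. Choose this so that $\pi_0$ becomes $\mathrm{id}$ and $\pi_1$ becomes $\sigma$. Then $\mu(\sigma)<\mu(\mathrm{id})$, and in particular $\mu(\sigma)$ is finite.

Give every edge length $B:=\mu(\sigma)+1$. A linkage with more than $L$ edges has objective value at least $B(L+1)>BL+\mu(\sigma)$. By Lemma 5(a), a linkage has objective value at most $BL+\mu(\sigma)$ exactly when it has $L$ edges and pattern $\sigma$. By Lemma 5(c), such a linkage exists if and only if there is a good assignment. If all entries of $\mu$ are $0$ or $\infty$, then $B=1$. $\square$

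## 3 Applications

We first apply Theorems 1 and 2 to groups considered in [22, Section 3], and then apply Theorem 4 to demand graphs.

### 3.1 Groups $\mathbb{Z}_2^r$ (Including Mader's $\mathcal{S}$-paths and Odd $A$-paths)

For $r\ge1$, identify $\mathbb{Z}_2^r$ with the additive group of $\mathbb{F}_{2^r}$. Then
$$\rho(\gamma):=\begin{pmatrix}1&0\\ \gamma&1\end{pmatrix}$$
is admissible. Every label has order at most 2, so Theorem 2 applies to all integer lengths.

A group in which every square is the identity is abelian, and is therefore isomorphic to some $\mathbb{Z}_2^r$ if it is finitely generated. For $r=0$ there are no non-zero paths. Every group with a non-identity square falls under Theorem 1. This proves Corollary 3.

To obtain $A$-paths with an odd number of edges, take $r=1$ and give every edge the non-zero label.

In Mader's problem, $A$ is partitioned into a family $\mathcal{S}$ of at least two classes, and each path must join different classes. Take $r=\lceil\log_2|\mathcal{S}|\rceil$ and assign distinct elements of $\mathbb{Z}_2^r$ to the classes. Let $\gamma_v$ be the element assigned to the class of $v\in A$, and let $\gamma_v:=0$ for $v\notin A$. With $\psi(uv):=\gamma_u+\gamma_v$, an $A$-path from $s$ to $t$ has label $\gamma_s+\gamma_t$, as required.

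Both problems thus have Monte Carlo algorithms running in time $2^q\cdot\mathrm{poly}(|V|,|E|,W)$, even in the presence of negative cycles. One can also prescribe $p$ edges at the cost of a further factor $2^p$, by subtracting $|E|W+1$ from their lengths.

### 3.2 Cyclic and Dihedral Groups

Theorem 1 applies to $\mathbb{Z}$, and to $\mathbb{Z}_n$ and the dihedral group $D_n$ for every $n\ge3$. All of these have admissible homomorphisms [22]. In the graphs of Theorem 1, edge-disjoint $A$-paths are automatically vertex-disjoint, so the edge-disjoint versions are NP-hard as well.

For $\mathbb{Z}_n$ and $D_n$, Theorem 2 shows that the difficulty comes from the labels of negative cycles. Fix $n\ge3$, and take a finite field $\mathbb{F}$ with $|\mathbb{F}|\ge4n$ that has an element $\lambda$ of multiplicative order $n$. The maps $z\mapsto\lambda z$ and $z\mapsto1/z$ generate a copy of $D_n$ in $\mathrm{PGL}(2,\mathbb{F})$. Each of its $2n-1$ non-identity elements fixes at most two points of the projective line, so some point is fixed by none of them. A change of basis that moves this point to the span of $(1,0)^\top$ gives an admissible homomorphism of $D_n$, and hence of its subgroup $\mathbb{Z}_n$.

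Theorem 2 therefore handles conservative lengths for these groups. For $D_n$ it also allows negative cycles whose labels are reflections. By Theorem 1, negative cycles labeled by a rotation of order at least 3 make the problem NP-hard with $q=1$.

### 3.3 Bipartite Demand Graphs

Let $\mathcal{H}$ be a class of bipartite graphs closed under isomorphism and under taking induced subgraphs. Consider the following weighted version of the problem of Marx and Wollan [14]. We are given an undirected graph with nonnegative integer lengths, a terminal set $A$, a *demand graph* $H\in\mathcal{H}$ on $A$, and an integer $k$. We seek $k$ vertex-disjoint $A$-paths of minimum total length, each joining two terminals adjacent in $H$.

Call $H$ *exceptional* if it has an edge and deleting its isolated vertices does not leave a complete bipartite graph.

The tractable half of the next statement uses a recent preprint of Zhao and Xiao [23, Theorem 1]. It states that, for each fixed $k$, vertex-disjoint paths of minimum total length joining $k$ prescribed pairs can be found in polynomial time in undirected graphs with nonnegative rational lengths.

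**Corollary 13.** *If the exceptional members of $\mathcal{H}$ have bounded matching number, then this problem is solvable in polynomial time. Otherwise it is NP-hard, even with unit lengths and maximum degree 3.*

*Proof.* For a non-exceptional $H$, the problem is a minimum-cost flow problem. Suppose that $H$ is exceptional and its matching number is at most a constant $c$. If $k>c$, there is no solution. Otherwise, try every matching of size $k$ in $H$, delete the unused terminals, and apply [23].

Now suppose that the matching numbers are unbounded. An exceptional $H$, with a fixed bipartition, has non-isolated and non-adjacent vertices $s_1$ and $t_2$ on opposite sides. Choose edges $s_1t_1$ and $s_2t_2$, which are necessarily disjoint. All but at most four edges of a maximum matching avoid these four vertices. Write those edges as $s_3t_3,s_4t_4,\dots$, with each $s_i$ on the side of $s_1$.

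Color each pair $3\le i<j$ by the $4\times4$ adjacency matrix between $(s_1,s_2,s_i,s_j)$ and $(t_1,t_2,t_i,t_j)$. There are finitely many colors. By Ramsey's theorem, one fixed color has arbitrarily large monochromatic index sets as $H$ ranges over the exceptional members.

For $k\ge4$, such a set of size $k-2$, together with the indices 1 and 2, induces a graph $H_k\in\mathcal{H}$. This graph is determined by $k$ and the fixed color, so it is computable in time polynomial in $k$. It has a perfect matching and lacks the edge $s_1t_2$.

Let $\mu_k(i,j)$ be $0$ if $s_it_j$ is an edge of $H_k$, and $\infty$ otherwise. Then $\mu_k$ is non-trivial, and the solutions with $k$ paths for $H_k$ are exactly the linkages of finite cost. Theorem 4 completes the proof. $\square$
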